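# Size-Independent Frobenius Formulas Exist Only for Rational Functions of Quaternion Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frobenius formula and its extension by Chen, Uhlmann and Ye invert an $n\times n$ complex or quaternion matrix by a fixed sequence of operations on real $n\times n$ matrices. We determine which other matrix functions can be treated in this way. We consider exact finite formulas that do not depend on $n$ and are built from linear combinations, products, transposes, inverses and arbitrary holomorphic functions of real block matrices. A rational function needs only operations of order $n$. For any other holomorphic function of a quaternion matrix, every such formula must apply a matrix function to a real matrix of order at least $4n$, the order of the standard real embedding. The same bound holds for Hermitian matrices, the polar factor and the Sylvester equation. For complex matrices the exact order is $2n$. For a nowhere rational function over a finite-dimensional real algebra, it is $n$ times the largest dimension of a simple module. The results do not concern approximate iterations or algorithms that manipulate individual entries.

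## 1. Introduction

Quaternion matrices are used in color image processing, signal processing and quantum mechanics, while the best optimized numerical libraries are written for real and complex matrices. The simplest way to use a real library is to replace an $n\times n$ quaternion matrix by its real embedding of order $4n$ [14]. For a routine of cubic complexity, this costs $64$ times as much as a real problem of order $n$.

For inversion, the embedding can be avoided. Chen, Uhlmann and Ye [2] generalized the formula of Frobenius to obtain the inverse from four real inversions and a fixed number of real multiplications, all of order $n$. Applications also require exponentials, square roots, polar factors, spectral projectors and truncated singular value decompositions. One would like to reduce each of these to a fixed number of calls to real routines of order $n$.

In this paper we prove that no such reduction exists among exact formulas that are independent of $n$ and consist of matrix arithmetic and matrix functions. There is also no intermediate case. If $f$ is rational, order $n$ suffices. Otherwise some matrix function must be evaluated at order at least $4n$. The formula may have any finite length and may nest arbitrary holomorphic functions. It may also solve real Sylvester equations, and it only needs to be correct near one input and the direct sums of that input with itself.

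Section 2 reviews earlier work, and Section 3 defines the problems and the class of formulas. Section 4 proves the main result, Theorem 4.8. Section 5 compares it with existing methods.

## 2. Background

For real matrices $A$ and $B$, the Frobenius formula reads

$$
(A+iB)^{-1}=(A+BA^{-1}B)^{-1}-iA^{-1}B(A+BA^{-1}B)^{-1}. \tag{1}
$$

Like Strassen's block inversion [12], it is a single identity that serves for all $n$. Dai, Lim and Ye [3] studied its optimality and applied it to the matrix sign function, the Sylvester equation and the polar decomposition. The optimality results in [2, 3] concern the number of operations needed for an inverse. So does Reutenauer's theorem [10] that the inverse of a $q\times q$ matrix of noncommuting variables needs $q$ nested inversions. These results do not address formulas with irrational subroutines.

When the problem and the subroutines are algebraic, Galois theory excludes some reductions. It does not apply directly to the exponential or to arbitrary holomorphic subroutines. Nor can it separate real, complex and quaternion Hermitian eigenvalue problems, since each amounts to a real polynomial of degree $n$. Indeed, for each fixed $n$, Householder transformations reduce a quaternion singular value problem to a real one of the same order [11]. A lower bound must therefore use the fact that one formula works for many sizes.

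Our proof borrows several standard ideas. Differentiating at block matrices is a basic method of noncommutative function theory [8] and of the theory of matrix functions [7]. We use Kato's perturbation series and his transport equation for projectors [9]. The dependence of eigenvalue crossings on the ground field goes back to von Neumann and Wigner [13] and Dyson [4], and crossings were studied topologically in [5]. The last step of Proposition 4.7 is a form of the Frobenius–Schur sign argument. The new step is to make two eigenvalues coincide algebraically and follow the resulting pole through the formula. This requires no analytic continuation of the subroutines.

## 3. Quaternion Matrices and Real Formulas

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and put $\beta=\dim_{\mathbb R}\mathbb F$. We fix $q\ge1$ and consider $Z\in M_{qn}(\mathbb F)$, given by its $\beta q^2$ real blocks of order $n$. The setting of [2] is $q=1$. Larger $q$ lets an algorithm cut the matrix into smaller blocks.

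For $\mathbb F=\mathbb R,\mathbb C$ put $\rho(Z)=Z$. For $\mathbb F=\mathbb H$ and complex $Z_1,Z_2$ put

$$
\rho(Z_1+Z_2j)=\begin{bmatrix}Z_1&Z_2\\-\overline{Z_2}&\overline{Z_1}\end{bmatrix}.
$$

In each case the image of $\rho$ spans the full complex matrix algebra. Over $\mathbb H$, the real matrix $J=\rho(jI)$ satisfies

$$
\overline{\rho(Z)}=J^{-1}\rho(Z)J,\qquad J^2=-I. \tag{2}
$$

Throughout, $S$ is one of

$$
\rho(Z),\qquad \rho\big((Z+Z^*)/2\big),\qquad \rho(Z^*Z).
$$

We call these the *general*, *Hermitian* and *Gram* cases. In the last two cases over $\mathbb H$, all eigenvalues of $S$ have even multiplicity, and we put $\delta=2$. Otherwise $\delta=1$. We call $S$ *simple* if every eigenvalue has multiplicity $\delta$. This holds on an open dense set.

The *real embedding* of $S$ is $\widehat S=S$ for $\mathbb F=\mathbb R$, and otherwise

$$
\widehat S=\begin{bmatrix}\operatorname{Re}S&-\operatorname{Im}S\\ \operatorname{Im}S&\operatorname{Re}S\end{bmatrix}.
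$$

It has order $\beta qn$. We study two problems.

**Matrix function.** Given $f$ holomorphic on an open set containing the spectrum of $S$, compute the real and imaginary parts of $f(S)$.

**Sylvester equation.** Given further inputs $W,C\in M_{qn}(\mathbb F)$, where the real embeddings of $\rho(Z)$ and $\rho(W)$ have disjoint spectra, solve $ZY-YW=C$.

We call $f$ *real* if $f(\bar z)=\overline{f(z)}$. In that case $f(\rho(Z))=\rho(f(Z))$ defines $f(Z)\in M_{qn}(\mathbb F)$. The domain of $f$ may be disconnected, so the sign function and spectral projectors are included. For invertible $Z$, the Gram case includes the polar factor $Z(Z^*Z)^{-1/2}$ and truncation of the singular values at a fixed threshold.

An *input of size $n$* is a tuple $X$ of real $n\times n$ matrices. It contains the blocks of the data. It may also contain a fixed number of further matrices, such as random preconditioners, on which the answer does not depend.

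A *formula* is a finite list of steps, independent of $n$, which starts from $X$ and $I$. There are two kinds of steps.

- A *rational step* forms a real linear combination, product, transpose or inverse of earlier results.
- A *spectral step* assembles earlier results into a block upper triangular matrix $L$ and returns the $n\times n$ blocks of $\phi(L)$. Here $\phi$ is any real holomorphic function on an open set, chosen for this step. The diagonal blocks of $L$ are square arrays of earlier results, which we call *spectral arguments*.

The *width* of a formula is the least $p$ such that every spectral argument has order at most $pn$. It is $0$ if there are no spectral steps.

Only the diagonal blocks of $L$ are charged. Hence Fréchet derivatives and Sylvester equations of order $pn$ are available at width $p$. For example, if $\phi=1$ near the spectrum of $A$ and $\phi=0$ near that of $B$, then

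$$
\phi\left(\begin{bmatrix}A&C\\0&B\end{bmatrix}\right)=\begin{bmatrix}I&Y\\0&0\end{bmatrix},\qquad AY-YB=C. \tag{3}
$$

Real eigenvalue and singular value decompositions are available through expressions such as $V\phi(\Lambda)V^{-1}$ and $U\phi(\Sigma)V^{T}$. Requiring $\phi$ to be real loses nothing, because near the spectrum of a real matrix every holomorphic function is $\phi_1+i\phi_2$ with $\phi_1,\phi_2$ real.

Direct sums of inputs are taken componentwise. A formula *solves a problem at $X^0$* if, for every $m\ge1$, it is defined and returns the answer on some neighborhood of $(X^0)^{\oplus m}$. An identity such as (1) has this property at every point where it is defined.

We regard a block matrix evaluated in size $2n$ as a $2\times2$ block matrix, according to the two halves of $\mathbb R^{2n}$.

**Lemma 3.1.** *Let $G$ be a result of a formula, or a block matrix of results.*

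(a) *The domain of the formula is open and closed under direct sums. On it, $G$ is real analytic and $G(X'\oplus X'')=G(X')\oplus G(X'')$.*

(b) *Conjugating all inputs by an orthogonal matrix conjugates all results by that matrix.*

(c) *If the formula solves a problem at $X^0$, it does so at every $X$ sufficiently close to $(X^0)^{\oplus m}$.*

*Proof.* Parts (a) and (b) follow by induction on the steps. For (c), take $X$ in a ball about $(X^0)^{\oplus m}$ on which both the formula and the answer are defined. For each $l$, both are analytic near the segment from $(X^0)^{\oplus ml}$ to $X^{\oplus l}$. The identity theorem now applies. ∎

## 4. Functions of Quaternion Matrices

We begin with the upper bounds, which are standard.

**Lemma 4.1.** *At every input where they are defined, both problems have formulas of width $\beta q$. If $f$ agrees with a rational function near the spectrum of $S(X^0)$, then $f(S)$ has a formula of width $0$ at $X^0$.*

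*Proof.* The matrix $\widehat S$ equals $S$ or is similar to $S\oplus\overline S$ through a constant block matrix. Shrink the domain of $f$, and extend $f$ by zero near any additional eigenvalues of $\widehat S$. Then $f(S)$ can be read off from $f(\widehat S)$. For the Sylvester equation, apply (3) to the real embeddings.

For rational $f$, it suffices to invert a nonsingular real block matrix $G$. We have $G^{-1}=(G^TG)^{-1}G^T$. Block elimination on $G^TG$ uses only rational steps, since its pivots are positive definite. ∎

### 4.1. Choice of a base point

Let $\mathcal K_X$ be the fraction field of the ring of complex-valued real-analytic germs at $X$. Two elements of an extension field of $\mathbb C$ are *tied* if neither is in $\mathbb C$ and they are algebraically dependent over $\mathbb C$. This is an equivalence relation on nonconstant elements. We write $P_\lambda$ for the spectral projector of an eigenvalue $\lambda$.

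**Lemma 4.2.** *Suppose that $S$ is simple and $Z$ is invertible at $X$.*

(a) *The distinct eigenvalues of $S$ are nonconstant analytic germs at $X$, and no two are tied. In the general case over $\mathbb C$, none is tied to the complex conjugate of an eigenvalue.*

(b) *Let $\lambda_0$ be an eigenvalue of $S(X)$. Near $X^{\oplus m}$, let $\chi$ be the monic polynomial of degree $m$ such that the roots of $\chi^\delta$ are the eigenvalues of $S$ near $\lambda_0$. Then $\chi$ has analytic coefficients and is irreducible over $\mathcal K_{X^{\oplus m}}$.*

*Proof.* The power sums of the eigenvalues inside a contour are contour integrals of the resolvent. This gives analyticity in both parts.

(a) We have $\delta\,d\lambda=\operatorname{tr}(P_\lambda\,dS)$, and the complex span of the values of $dS$ contains every spectral projector. So the differentials of the eigenvalues are linearly independent, whereas tied germs have proportional differentials. In the general case over $\mathbb C$, the eigenvalues are holomorphic in $Z$ and their conjugates are antiholomorphic. This gives the last assertion.

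(b) The ring of germs is integrally closed, so a factorization of $\chi$ may be taken monic with analytic coefficients. Let $T$ be a small real symmetric $m\times m$ matrix. Restrict to the inputs $Z\otimes I+I\otimes T$, or to $Z\otimes(I+T/\lambda_0)^{1/2}$ in the Gram case. Then $\chi(\lambda_0+u)$ becomes $\det(uI-T)$. Both factors vanish at $(u,T)=(0,0)$, so their lowest homogeneous parts give a nontrivial factorization of $\det(uI-T)$. This contradicts the irreducibility of the generic symmetric determinant. ∎

Eigenvalues may be tied in a small size by an identity that fails in larger sizes. To exclude this, we call $X$ *good* for a formula defined at $X$ if the following conditions hold.

**(G1)** At $X$, the matrix $S$ is simple and $Z$ is invertible. The eigenvalues of each spectral argument are analytic germs at $X$, and its distinct eigenvalue germs take distinct values at $X$.

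**(G2)** Suppose an eigenvalue $\mu$ of multiplicity $e$ of a spectral argument $M$ is tied to an eigenvalue $\lambda$ of $S$. Then $\mu=\psi(\lambda)$, where $\psi$ is holomorphic with nonzero derivative at $\lambda(X)$. Moreover, at every input near $X\oplus X$, the $2e$ eigenvalues of $M$ near $\mu(X)$ are $\psi(\lambda_+)$ and $\psi(\lambda_-)$, each repeated $e$ times. Here $\lambda_\pm$ are the roots of the quadratic $\chi$ belonging to $\lambda(X)$.

**Lemma 4.3.** *Let a formula be defined at $X^0$, where $S$ is simple and $Z$ is invertible. For some $m$, the good points contain an open dense subset of a ball about $(X^0)^{\oplus m}$.*

*Proof.* Let $D_m$ be the connected component of the domain that contains $(X^0)^{\oplus m}$. Regard all eigenvalues as elements of an algebraic closure of the fraction field of the analytic functions on $D_m$. For each distinct eigenvalue $\lambda$ of $S$, count with multiplicity the eigenvalues of all spectral arguments that are tied to $\lambda$. Let $\tau_m$ be the sum of these counts.

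Extending the field does not change algebraic relations, so $\tau_m$ may be computed over $\mathcal K_X$ for any $X\in D_m$. At $(X^0)^{\oplus m}$, Lemma 4.2(b) divides the eigenvalues of $S$ into Galois orbits of length $m$. The count is constant on each orbit. Hence $m$ divides $\tau_m$.

We next show that $\tau_{2m}\le2\tau_m$. Let $\Phi(u,v)$ be the product of the distinct irreducible relations satisfied by the pairs $(\mu,\lambda)$ counted in $\tau_m$ or $\tau_{2m}$. Each factor involves both variables. Outside a finite set of values of $v$, the roots of $\Phi(\cdot,v)$ are therefore locally holomorphic functions $\psi(v)$ with distinct values and nonzero derivatives.

Take $X$ in a small ball about $(X^0)^{\oplus m}$ such that (G1) holds and the spectrum of $S(X)$ avoids this finite set. These conditions hold outside the zero set of a nonzero analytic function.

Fix a spectral argument $M$, an eigenvalue $\lambda$ of $S$, and a branch $\psi$ at $\lambda(X)$. Let $e\ge0$ be the multiplicity of $\psi(\lambda)$ as an eigenvalue of $M$. Summing over all such triples gives $\tau_m=\sum e$.

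The point $X\oplus X$ lies in $D_{2m}$. There, linear interpolation gives $\psi(\lambda_\pm)=c_0+c_1\lambda_\pm$ with $c_0,c_1$ analytic and $c_1\ne0$. By Lemma 4.2(b), these are distinct Galois conjugates. They thus have a common multiplicity $\tilde e\geq 0$ as eigenvalues of $M$, and $\tau_{2m}=\sum2\tilde e$. Near $X\oplus X$,

$$
\big[(u-\psi(\lambda_+))(u-\psi(\lambda_-))\big]^{\tilde e}\quad\text{divides}\quad\det(uI-M). \tag{4}
$$

Restrict (4) to direct sums $X'\oplus X''$. The nonconstant function $\psi(\lambda(X'))$ cannot be identically an eigenvalue of $M(X'')$. Therefore $\tilde e\le e$, and $\tau_{2m}\le2\tau_m$.

Along $m=1,2,4,\dots$, the numbers $\tau_m/m$ form a nonincreasing sequence of nonnegative integers. So $\tau_{2m}=2\tau_m$ for some $m\le2^{\tau_1}$. For this $m$ we have $\tilde e=e$ for every triple, and (4) gives (G2). ∎

### 4.2. Collisions of eigenvalues

Fix a good point $X$ of size $n$, and put $\mathcal K=\mathcal K_X$. Let $X'$ and $X''$ vary independently near $X$. For $a\in\mathcal K$, write $a'=a(X')$ and $a''=a(X'')$. The same notation applies to matrices. Derivatives are denoted by dots.

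The finite sums $\sum a_l'b_l''$ form a ring $\mathcal T$. If the $b_l$ are linearly independent over $\mathbb C$, such a sum vanishes only when all $a_l$ vanish. Thus $\mathcal T\cong\mathcal K\otimes_{\mathbb C}\mathcal K$.

Let $\lambda,\kappa\in\mathcal K$ be nonconstant and possibly equal. A *collision of $\lambda$ with $\kappa$* is a $\mathbb C$-algebra homomorphism $\theta$ from $\mathcal T$ to a field, with two properties:

- $\theta(\lambda')=\theta(\kappa'')$;
- if $\theta(a')=\theta(b'')$, then either $a=b\in\mathbb C$, or $a$ is tied to $\lambda$ and $b$ is tied to $\kappa$.

Note that $\theta$ is injective on each copy of the field $\mathcal K$.

**Lemma 4.4.** *Collisions of $\lambda$ with $\kappa$ exist. If $\theta(a')=\theta(b'')$ for all of them, then $a=r(\lambda)$ and $b=r(\kappa)$ for a single rational function $r$.*

*Proof.* Extend $\lambda$ and $\kappa$ separately to transcendence bases of $\mathcal K$ over $\mathbb C$. Take an algebraically closed field containing elements $z,s_\alpha,t_\alpha$ that are algebraically independent over $\mathbb C$. Send the first basis to $(z,s_\alpha)$ and the second to $(z,t_\alpha)$, and extend these maps to embeddings $\sigma_1,\sigma_2$ of $\mathcal K$. An element that is algebraic over both $\mathbb C(z,s)$ and $\mathbb C(z,t)$ is algebraic over $\mathbb C(z)$. Hence $\theta(a'b'')=\sigma_1(a)\sigma_2(b)$ defines a collision.

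We may compose $\sigma_1$ with any automorphism of the algebraic closure of $\mathbb C(z,s)$ over $\mathbb C(z,s)$, keeping $\sigma_2$ fixed. Under the hypothesis, these automorphisms all fix $\sigma_1(a)$. So $\sigma_1(a)=\sigma_2(b)$ lies in $\mathbb C(z,s)$ and is algebraic over $\mathbb C(z)$. It therefore equals some $r(z)\in\mathbb C(z)$. ∎

A collision extends to the local ring

$$
\mathcal R=\{g/h:\ g,h\in\mathcal T,\ \theta(h)\ne0\}.
$$

A *direction* is an input $E$ of size $2n$ whose diagonal blocks vanish. Let $G$ be a block matrix of complex linear combinations of results. Expand

$$
G(X'\oplus X''+tE)=\sum_{l\ge0}G_l\,t^l .
$$

We call $G$ *regular* for $\theta$ if every $G_l$ has entries in $\mathcal R$, for every direction $E$. Conjugation by $I\oplus(-I)$ changes the sign of $t$. By Lemma 3.1(b), $G_1$ therefore has only off-diagonal blocks, which we denote by $G_{12}$ and $G_{21}$.

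**Lemma 4.5.** *Let $\theta$ be a collision of $\lambda$ with $\kappa$. Suppose that no spectral argument in an initial part of the formula has an eigenvalue tied to $\lambda$. Then all results of that part are regular.*

*Proof.* The inputs are regular, and linear combinations, products and transposes preserve regularity. Inversion does too, because $G_0^{-1}=(G')^{-1}\oplus(G'')^{-1}$ has entries in $\mathcal T$.

Consider a step $\phi(L)$ with $L$ regular. The distinct eigenvalues $\xi_a$ of $L_0$ have the form $\mu'$ or $\mu''$, where $\mu$ is an eigenvalue of a spectral argument of this step. By the hypothesis and the definition of a collision, their differences are units of $\mathcal R$.

Each Taylor coefficient in $t$ of $(zI-L)^{-1}$ is a matrix over $\mathcal R[z]$ divided by a power of $\prod_a(z-\xi_a)$. It thus has a partial fraction expansion over $\mathcal R$. By Cauchy's formula, the entries of each Taylor coefficient of $\phi(L)$ are $\mathcal R$-linear combinations of derivatives of $\phi$ at the $\xi_a$. Each of these derivatives depends on $X'$ alone or on $X''$ alone, and so belongs to $\mathcal T$. ∎

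We also need second-order perturbation theory. Let $G$ be square and regular, with all its eigenvalues in $\mathcal K$. Let $\mu$ be a nonconstant eigenvalue of multiplicity $e$. For generic $X',X''$, the mean of the $e$ eigenvalues of $G(X'\oplus X''+tE)$ issuing from $\mu'$ is

$$
\mu'+\mu_2t^2+O(t^4).
$$

Put $R(z)=(zI-G)^{-1}$, and let $G_2^{11}$ be the upper left block of $G_2$. Kato's expansion [9, Chapter II, §2] gives

$$
e\,\mu_2=\operatorname*{Res}_{z=\mu'}\ \operatorname{tr}\big[R'(z)G_2^{11}+R'(z)G_{12}R''(z)G_{21}\big].
$$

Expanding $R$ in partial fractions over $\mathcal K$ has two consequences. First,

$$
\mu_2\in\mathcal R\quad\text{if }\theta(\mu')\ne\theta(\nu'')\text{ for every eigenvalue }\nu\text{ of }G. \tag{5}
$$

Second, suppose that $\theta(\mu')=\theta(\nu'')$, which can hold for only one $\nu$. If both eigenvalues are semisimple, then

$$
e\,\mu_2-\frac{Q_G}{\mu'-\nu''}\in\mathcal R,\qquad Q_G=\operatorname{tr}\big(P_\mu'G_{12}P_\nu''G_{21}\big)\in\mathcal R. \tag{6}
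$$

**Lemma 4.6.** *Let $\lambda,\kappa$ be eigenvalues of $S$, and let $\theta$ be a collision of $\lambda$ with $\kappa$. For some direction, $\theta(Q_S)\ne0$. For this direction, $\theta(P_\lambda'S_{12}P_\kappa'')\ne0$ and $\lambda_2\notin\mathcal R$.*

*Proof.* Let $E_{12},E_{21}\in M_{qn}(\mathbb F)$ be the blocks by which $E$ perturbs $Z$.

In the general case, write $P_\lambda=xy^T$ and $P_\kappa=vw^T$ over $\mathcal K$. Then

$$
Q_S=\big(y'^T\rho(E_{12})v''\big)\big(w''^T\rho(E_{21})x'\big).
$$

The four vectors remain nonzero under $\theta$, and the image of $\rho$ spans all complex matrices. So both factors can be given nonzero images.

In the other two cases take $E_{12}=B$ and $E_{21}=0$. Then

$$
Q_S=\operatorname{tr}\big(N'\rho(B)P_\kappa''\rho(B)^*\big),
$$

where $N=P_\lambda/4$ in the Hermitian case and $N=\rho(Z)P_\lambda\rho(Z)^*$ in the Gram case. Let $B$ run through the standard real basis of $M_{qn}(\mathbb F)$. Since $P_\kappa$ represents an orthogonal projector of rank one over $\mathbb F$, we have $\sum_B\rho(B)P_\kappa\rho(B)^*=\beta I$. Hence $\sum_BQ_S$ equals $\beta\delta/4$ or $\beta\delta\lambda'$. Neither is annihilated by $\theta$.

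The last two assertions follow from (6), since $\theta(\lambda'-\kappa'')=0$. ∎

### 4.3. The first tied spectral argument

The next proposition shows that the first spectral step to involve one eigenvalue of $S$ must involve all of them, each with a certain minimum multiplicity.

**Proposition 4.7.** *Suppose that, at a good point, some spectral argument has an eigenvalue tied to an eigenvalue of $S$. Then the formula has width at least $\beta q$.*

*Proof.* Let $M$ be such an argument in the earliest possible step. By Lemma 4.5, $M$ is regular for every collision between eigenvalues of $S$. We show that $M$ has at least $\beta qn$ eigenvalues, counted with multiplicity.

*Step 1: every eigenvalue of $S$ is tied to an eigenvalue of $M$.* Let $\mu=\psi(\lambda)$ be any eigenvalue of $M$ tied to an eigenvalue $\lambda$ of $S$. By (G2),

$$
\mu_2=\dot\psi(\lambda')\,\lambda_2. \tag{7}
$$

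Let $\theta$ be any collision of $\lambda$ with an eigenvalue $\kappa$ of $S$. The factor $\dot\psi(\lambda')$ is a unit of $\mathcal T$, so Lemma 4.6 gives $\mu_2\notin\mathcal R$ for some direction. By (5),

$$
\theta(\mu')=\theta(\nu'')\quad\text{for some eigenvalue }\nu\text{ of }M. \tag{8}
$$

In particular, $\nu$ is tied to $\kappa$.

By Lemma 4.2(a), different $\kappa$ give different $\nu$. This proves the general case over $\mathbb R$. In the general case over $\mathbb C$, the real matrix $M$ also has the eigenvalues $\bar\nu$, which are tied to the $\bar\kappa$. By the same lemma, this gives $2qn$ distinct eigenvalues.

*Step 2: the Hermitian and Gram cases.* Here $S$ has $qn$ distinct eigenvalues, all real. We show that each of them is tied to at least $\beta$ eigenvalues of $M$. Fix one, say $\lambda$, and let $\mu=\psi(\lambda)$ be an eigenvalue of $M$ of multiplicity $e$.

Let $V$ be a unitary matrix over $\mathbb F$ that diagonalizes $(Z+Z^*)/2$, respectively $Z^*Z$, at $X$. On a small sphere $x^2+|w|^2=\varepsilon^2$ in $\mathbb R\times\mathbb F$, put

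$$
T(x,w)=(V\oplus V)\begin{bmatrix}xI&wI\\ \bar wI&-xI\end{bmatrix}(V\oplus V)^*.
$$

In the input $X\oplus X$, replace $Z\oplus Z$ by $(Z\oplus Z)+T$, respectively $(Z\oplus Z)(I+T)$. The two eigenvalues of $S$ near $\lambda(X)$ are then constant on the sphere. They are $\lambda_\pm=\lambda(X)\pm\varepsilon$, respectively $\lambda_\pm=\lambda(X)(1\pm\varepsilon)^2$.

Let $\Pi(x,w)$ be the real spectral projector of $M$ for the set $\{\psi(\lambda_+),\overline{\psi(\lambda_+)}\}$. By (G2), it is smooth and has a constant rank $h$. If $\mu(X)$ is real, then $\bar\mu=\mu$ by (G1), so $\psi$ is real and $h=e$. Otherwise $h=2e$, and $\bar\mu$ is also tied to $\lambda$. In both cases, at least $h$ eigenvalues of $M$ are tied to $\lambda$.

Put $\Gamma=I\oplus(-I)$. Lemma 3.1(b) gives

$$
\Pi(x,-w)=\Gamma\,\Pi(x,w)\,\Gamma .
$$

At the poles $(\pm\varepsilon,0)$ the input is a direct sum. The eigenvalue $\lambda_+$ belongs to the first summand at the north pole and to the second at the south pole. So $\Gamma$ acts on the range of $\Pi$ as $+1$ at the north pole and as $-1$ at the south pole.

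Choose a nonzero real vector in the range at the north pole. Transport it along each meridian by the linear equation $\dot v=(\dot\Pi\Pi-\Pi\dot\Pi)v$, which keeps it nonzero and in the range of $\Pi$ [9, Chapter II, §4]. The meridians are indexed by unit elements $u\in\mathbb F$. The final vector $v(u)$ depends continuously on $u$, and uniqueness of solutions gives

$$
v(-u)=\Gamma v(u)=-v(u).
$$

We have obtained an odd continuous map from the unit sphere of $\mathbb R^\beta$ to $\mathbb R^h\setminus\{0\}$. The Borsuk–Ulam theorem yields $h\ge\beta$.

*Step 3: the general case over $\mathbb H$.* Here $S$ has $2qn$ distinct eigenvalues, which are closed under conjugation. We show that each is tied to at least two eigenvalues of $M$.

Suppose instead that $\lambda$ is tied to just one, a simple eigenvalue $\mu$. Then $\bar\mu$ is the only eigenvalue of $M$ tied to $\bar\lambda$. By (8), every collision of $\lambda$ with $\bar\lambda$ identifies $\mu'$ with $\bar\mu''$. Lemma 4.4 gives $\mu=r(\lambda)$ and $\bar\mu=r(\bar\lambda)$. Thus $r$ is a nonconstant rational function with real coefficients.

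We now choose a collision compatible with conjugation. Extend $\lambda$ to a transcendence basis $(\lambda,a_\alpha)$ of $\mathcal K$. Let $\Omega$ be a real closure of the rational function field $\mathbb R(z,x_\alpha,y_\alpha)$. Choose a $\mathbb C$-embedding $\sigma:\mathcal K\to\Omega(i)$ with

$$
\sigma(\lambda)=z,\qquad \sigma(a_\alpha)=x_\alpha+iy_\alpha .
$$

The elements $z$ and $x_\alpha\pm iy_\alpha$ are algebraically independent. As in Lemma 4.4,

$$
\theta(a'b'')=\sigma(a)\,\overline{\sigma(\bar b)}
$$

is therefore a collision of $\lambda$ with $\bar\lambda$. Define $g^\dagger(X',X'')=\overline{g(X'',X')}$. Then $\theta(g^\dagger)=\overline{\theta(g)}$ on $\mathcal T$, and hence on $\mathcal R$.

Take a direction that perturbs only $Z$, with $E_{12}=E_{21}=B$. Exchanging the two summands and applying Lemma 3.1(b) gives $M_{21}(X',X'')=M_{12}(X'',X')$. Write $P_\mu=vw^T$. Since $M$ is real,

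$$
Q_M=gg^\dagger,\qquad g=w'^TM_{12}\,\bar v''.
$$

Hence $\theta(Q_M)\ge0$ in $\Omega$.

Similarly, write $P_\lambda=xy^T$. By (2), we have $P_{\bar\lambda}=J\overline{P_\lambda}J^{-1}$, and $J^2=-I$ gives

$$
Q_S=-hh^\dagger,\qquad h=y'^T\rho(B)J\bar x''.
$$

The image of $\rho$ spans all complex matrices, so we can choose $B$ with $\theta(h)\ne0$. Then $\theta(Q_S)<0$.

Finally, $\mu'-\bar\mu''=c\,(\lambda'-\bar\lambda'')$, where the divided difference $c$ of $r$ lies in $\mathcal T$ and satisfies $\theta(c)=\dot r(z)$. Multiply (7) by $\mu'-\bar\mu''$, use (6) on both sides, and apply $\theta$. This gives

$$
\theta(Q_M)=\dot r(z)^2\,\theta(Q_S)<0,
$$

a contradiction. ∎

### 4.4. Optimality of the real embedding

We can now prove the main result.

**Theorem 4.8.** *Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, $\beta=\dim_{\mathbb R}\mathbb F$ and $q\ge1$. Consider formulas in the sense of Section 3, and let $X^0$ be any input at which the problem in question is defined. In (a) and (c), $S$ may be general, Hermitian or Gram.*

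(a) *If $f$ agrees with a single rational function near the spectrum of $S(X^0)$, then $f(S)$ has a formula of width $0$ at $X^0$. Otherwise the least width of a formula for $f(S)$ at $X^0$ is exactly $\beta q$.*

(b) *The least width of a formula that solves the Sylvester equation at $X^0$ is exactly $\beta q$.*

(c) *Suppose a formula of width at most $p$ is defined at $X^0$ and produces a real matrix of order $pn$. If this matrix shares an eigenvalue with $S$ throughout a neighborhood of each $(X^0)^{\oplus m}$, then $p\ge\beta q$.*

The lower bounds hold however many steps are used and whichever holomorphic functions they apply. For $\mathbb F=\mathbb H$ and $q=1$, the required order is $4n$.

*Proof.* The upper bounds are Lemma 4.1. For the lower bounds, Lemmas 3.1(c) and 4.3 let us first move $X^0$ to a point where $S$ is simple and $Z$ is invertible, and then replace it by a good point $X$.

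The hypotheses survive these moves. For (a), shrink the domain of $f$ to disjoint discs about the original eigenvalues. Each disc still contains an eigenvalue, so $f$ still agrees with no rational function near the spectrum. For (c), apply the proof of Lemma 3.1(c) to the resultant of the two characteristic polynomials.

By Proposition 4.7, it suffices to show that some spectral argument has an eigenvalue tied to one of $S$.

(a) Suppose there is none. By Lemma 4.5, $F=f(S)$ is regular for every collision $\theta$ between eigenvalues $\lambda,\kappa$ of $S$. Differentiating $SF=FS$ in $t$ and applying the projectors gives the usual divided difference identity

$$
(\lambda'-\kappa'')\,P_\lambda'F_{12}P_\kappa''=\big(f(\lambda')-f(\kappa'')\big)\,P_\lambda'S_{12}P_\kappa''.
$$

The left side is annihilated by $\theta$. By Lemma 4.6, $\theta(f(\lambda'))=\theta(f(\kappa''))$. This holds for every collision, so Lemma 4.4 gives $f(\lambda)=r(\lambda)$ and $f(\kappa)=r(\kappa)$ for a rational function $r$.

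The first equation determines $r$, so the same $r$ serves for all $\kappa$. Since the eigenvalues are nonconstant, $f=r$ near the whole spectrum. This contradicts the hypothesis.

(b) Take $S=\rho(Z)$ and again suppose there is no tie. We may choose the good point so that $\rho(W)$ has simple eigenvalues. Let $\omega$ be one of them, and let $\theta$ be a collision of an eigenvalue $\lambda$ of $S$ with $\omega$. By Lemma 4.5, $F=\rho(Y)$ is regular. Perturbing only $Z$ in $ZY-YW=C$ gives

$$
(\lambda'-\omega'')\,P_\lambda'F_{12}P_\omega''=-P_\lambda'\,\rho(E_{12})\,F''P_\omega''.
$$

The left side is annihilated by $\theta$. But $Y$ is invertible for generic $C$, so $FP_\omega\ne0$ over $\mathcal K$. The right side therefore has nonzero image for some $E_{12}$, a contradiction.

(c) Before choosing the good point, append a spectral step that applies the zero function to the given matrix. The width remains at most $p$. The resultant vanishes identically near $X$, so an eigenvalue germ of this new argument equals an eigenvalue germ of $S$. ∎

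**Corollary 4.9.** *Let $\mathcal A$ be a nonzero finite-dimensional unital associative real algebra, and let $d$ be the largest real dimension of a simple $\mathcal A$-module. Let $f$ be a real holomorphic function that is not rational on any open disc. At every input where $f(Z)$ is defined for $Z\in M_n(\mathcal A)$, the least width of a formula for its real coordinates is $d$.*

*Proof.* In a basis adapted to a composition series, the regular representation of $Z$ is block triangular with diagonal blocks of order at most $dn$. One spectral step on this matrix gives $f(Z)$.

Conversely, $\mathcal A$ has a quotient $M_q(\mathbb F)$ with $\beta q=d$, and the quotient map commutes with $f$. Regard the remaining coordinates of $Z$ as additional inputs and apply Theorem 4.8(a). ∎

## 5. Comparison with Existing Methods

### 5.1. The real and complex embeddings

In [2], Frobenius inversion is compared with the two embedding methods, which invert a real matrix of order $4n$ or a complex matrix of order $2n$. For irrational functions, Theorem 4.8 shows that the real embedding has the least possible order. The same is true of the complex embedding.

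**Corollary 5.1.** *Let $\mathbb F=\mathbb H$. Allow complex results, conjugation and arbitrary holomorphic functions of complex block triangular matrices. Then the least width is $2q$ for the Sylvester equation and in the irrational case of Theorem 4.8(a).*

*Proof.* The map $\rho$ gives the upper bound. Separating real and imaginary parts, as in Lemma 4.1, turns a complex formula of width $p$ into a real formula of width at most $2p$. Hence $2p\ge4q$. ∎

Table 1 collects the main cases. For the sign function, projectors and truncation, we assume that the step function involved is defined and nonconstant on the spectrum. For the polar factor and truncation, $Z$ is invertible.

| Problem of order $n$ | $\mathbb C$, real calls | $\mathbb H$, real calls | $\mathbb H$, complex calls |
|---|---|---|---|
| Inverse, any rational function | none needed | none needed | none needed |
| Exponential, logarithm, square root, sign | $2n$ | $4n$ | $2n$ |
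| The same for Hermitian matrices; spectral projectors | $2n$ | $4n$ | $2n$ |
| Polar factor, singular value truncation | $2n$ | $4n$ | $2n$ |
| Sylvester equation | $2n$ | $4n$ | $2n$ |

*Table 1. Least order of the largest spectral argument in an exact formula independent of $n$.*

The case $\mathbb F=\mathbb R$, $q=2$ concerns block recursion. It shows that an irrational function of a dense real matrix of order $2n$ has no formula in terms of matrix functions and Sylvester equations of order $n$. Strassen's block inversion thus has no analogue of this kind for the exponential.

### 5.2. Householder methods and iterations

The algorithms of [1, 11], and their common treatment over algebras with involution in [6], act on individual rows and columns. The number of steps grows with $n$, so they are not formulas in our sense. Theorem 4.8(c) shows that their reduction to a real matrix of order $n$ cannot be replaced by a formula of width less than $4$. This remains true if only one eigenvalue or singular value is to be preserved.

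Rational iterations can use Frobenius inversion at each step and so avoid matrices of order $4n$. They give approximations. By Theorem 4.8, adding finitely many matrix functions of smaller width cannot turn them into exact formulas.

The proof also gives some information about a single size. Suppose a formula has $s$ spectral arguments and width $p<\beta q$, and is defined at an input $X^0$ of size $n_0$. Then $\tau_1\le spn_0$, and Lemma 4.3 gives $m\le2^{spn_0}$. The proof of Theorem 4.8 uses correctness only near $(X^0)^{\oplus2m}$. Correctness for one multiplicity implies correctness for all smaller ones, by taking direct sums. So, for the Sylvester equation and for irrational $f$, the formula fails near $(X^0)^{\oplus l}$ for every $l\ge2^{spn_0+1}$.

### 5.3. Triangular factorizations

One may also allow LU factorization without pivoting, Cholesky factorization and QR factorization with positive diagonal, applied to nonsingular real results for which they exist.

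**Proposition 5.2.** *If these steps are allowed at no cost in width, the lower bounds of Theorem 4.8 remain valid, with one exception. For the general case and the Sylvester equation over $\mathbb H$, the proof gives width at least $2q$ in place of $4q$.*

*Proof.* The new steps are analytic, respect direct sums, and commute with conjugation by $I\oplus(-I)$. Their entries are polynomials in the entries of the argument $G$ and in reciprocals and square roots of leading principal minors of $G$ or $G^TG$. Square roots are taken only of minors of positive definite matrices.

At $t=0$, each minor that occurs is a nonzero product $a'b''$, with positive factors when a square root is taken. Its reciprocal and the required square root thus lie in $\mathcal T$, and Lemma 4.5 still holds. The only other use of Lemma 3.1(b) is the exchange of summands in Step 3 of Proposition 4.7. Without it, Step 1 gives $2q$. ∎

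## 6. Discussion

Among exact formulas that are independent of $n$ and built from matrix arithmetic and holomorphic matrix functions, the saving achieved by Frobenius inversion is available precisely for rational functions. Every other holomorphic function of a quaternion matrix needs a spectral step as large as the real embedding.

We have not treated formulas that use eigenvector matrices outside the invariant expressions of Section 3, or general functions of two matrices. We also do not know whether the quaternion LU and Cholesky factors can be obtained from a fixed number of real factorizations of order $n$, or how much real matrix functions of order $n$ can accelerate an approximate computation.
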